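\documentclass[10pt]{amsart}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate,1]{label=(\roman*)}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\overline{\mathcal{T}}_2}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\Law}{\mathrm{Law}}

\title{On the dynamics of quadratic barycentric transport: a proof by projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Gozlan, Le Gouic and Samson on the Benamou-Brenier formula, the geodesics and the Markov optimizers of the quadratic barycentric cost. It rests on the nearest point projection onto a convex subset of $L^2$.
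\end{abstract}
\maketitle

\section{Introduction}
Fix $\mu$ and $\nu$ in the set $\mathcal P_2(\R^d)$ of probability measures having a finite second moment, and write $\|\cdot\|$ for the Euclidean norm. The quadratic barycentric cost from $\mu$ to $\nu$ is
\[
\T(\nu|\mu):=\inf_{X\sim\mu,\,Y\sim\nu}\E\big\|X-\E[Y|X]\big\|^2 .
\]
It is one of the weak transport costs of \cite{GRST}, and it is closely tied to the convex order: $\eta\leq_c\nu$ if $\int h\,\ud\eta\leq\int h\,\ud\nu$ for every convex $h:\R^d\to\R$. Gozlan and Juillet \cite{GJ} showed that $\T(\nu|\mu)=W_2^2(\mu,\bar\mu)$, where the backward projection $\bar\mu$ is the measure $\eta\leq_c\nu$ closest to $\mu$ for the Wasserstein distance $W_2$. They also showed that $\bar\mu=\nabla\varphi_\#\mu$ for a convex function $\varphi$ of class $C^1$ (see also \cite{ACJ,BBP,BPRS}).

Gozlan, Le Gouic and Samson \cite[Theorem 9]{GLS} gave a dynamic description of $\T$, modelled on \cite{BB}. The cost is the least energy $\E\int_0^1\|v_t\|^2\,\ud t$ of a process $\ud X_t=v_t\,\ud t+\ud M_t$ going from $\mu$ to $\nu$, where $M$ is an arbitrary martingale. When $M_0=\nabla\varphi(X_0)$ and $M_1\sim\nu$, the process
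\begin{equation}\label{eq:X}
X_t=M_t+(1-t)U,\qquad U:=X_0-M_0,
\end{equation}
is optimal, its marginals form a constant speed geodesic for $\T^{1/2}$, and it inherits the Markov property from $M$. Our purpose is to give a simpler proof of this result, which is stated in full as Theorem \ref{thm:main} below.

The proof in \cite{GLS} starts from the theorem of Gozlan and Juillet, and obtains the martingale from the theory of stretched Brownian motion \cite{BBHK}. Its main difficulty is to recover $U$ from $X_t$. This is done with an optimal dual potential and a paving of $\R^d$ by convex cells that the martingale cannot leave. A shorter route, sketched in \cite[Remark 10]{GLS}, uses the equality case of Jensen's inequality. It requires the geodesic identity first, which there depends on \cite{GJ} and, implicitly, on the triangle inequality for $\T^{1/2}$.

We argue instead with the closed convex set
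\[
K:=\{Z\in L^2:\Law(Z)\leq_c\nu\}.
\]
The point of $K$ nearest to $X_0$ is $M_0$, so $U$ is an outer normal to $K$ at $M_0$. The martingale stays in $K$ and moves orthogonally to $U$. Consequently,
\[
\textit{$M_t$ is the point of $K$ nearest to $X_t$, for every $t$.}
\]
As $K$ is stable under conditioning, this nearest point is a function of $X_t$, which gives the Markov property. The distance from $X_t$ to $K$ decreases linearly, which gives optimality and the geodesic identity. Duality, pavings, the triangle inequality for $\T^{1/2}$ and the results of \cite{GJ,BBHK} are not used. The same set $K$ also gives short proofs that $\varphi$ and a continuous Markov martingale $M$ exist. For these we quote only Strassen's theorem and the Knott-Smith criterion.

Several ingredients come from earlier work. Kim, Kim and Natale \cite[Section 3]{KKN} lifted the backward projection to the projection onto $K$ in order to prove its stability; related arguments appear in \cite{AJ,DFN}. That the projection of $X$ is a function of $X$ is contained in \cite[Lemma 1]{KKN}, where it is deduced from \cite{ACJ,GJ}, and it reflects a general property of law invariant operators \cite{CSS}. Our proof of the energy formula starts from an arbitrary coupling, as does that of Guo, Nilsson and Wiesel \cite{GNW}, who do not treat geodesics or the Markov property. The Brownian martingales we use go back to Bass \cite{Bass}, and the idea of producing a Markov martingale by maximizing the covariance with a Brownian motion is from \cite{BBHK}. Finally, \cite[Remark 10]{GLS} notes, as a consequence of the theorem, that $\Law(M_t)$ is the backward projection of $\Law(X_t)$. Our contribution is to prove the $L^2$ form of this fact first and to derive the optimality, geodesic and Markov statements from it, together with the elementary existence proofs.

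Section \ref{sec:prelim} sets out the properties of $K$. Section \ref{sec:BB} states and proves the theorem. Section \ref{sec:existence}, on which that proof does not depend, constructs $\bar\mu$, $\varphi$ and an optimal Markov process.

\section{Convex order, Hilbert projection and Brownian martingales}\label{sec:prelim}
As in \cite{GLS}, we work on a given filtered probability space $(\Omega,(\F_t)_{t\in[0,1]},\mathbb P)$ that carries an $\F_0$-measurable random vector of law $\mu$ and a standard $d$-dimensional $\F$-Brownian motion $B$. Martingales and Markov processes are relative to $\F$. Thus an adapted process $M$ is Markov if $\E[h(M_u)|\F_t]=\E[h(M_u)|M_t]$ for all $t<u$ and all bounded Borel $h$. We write $\gamma$ for the law of $B_1$, and $L^2$ for $L^2(\Omega,\F_1,\mathbb P;\R^d)$, with scalar product $\langle X,Y\rangle=\E[X\cdot Y]$. The norm $\|X\|_2=(\E\|X\|^2)^{1/2}$ is also used on other probability spaces.

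\subsection*{Projection onto $K$.}
The set $K$ contains the mean of $\nu$. It is convex because the test functions $h$ are, and bounded because $\|\cdot\|^2$ is one of them. It is closed by Fatou's lemma, applied to $h$ minus an affine minorant. By Jensen's inequality, it is stable under conditional expectations. Each $X\in L^2$ therefore has a unique nearest point $P_KX$ in $K$, and for $Y\in K$ we have the usual characterization
\begin{equation}\label{eq:normal}
Y=P_KX\quad\Longleftrightarrow\quad\langle X-Y,Z-Y\rangle\leq0\ \text{ for all }Z\in K.
\end{equation}

\begin{lemma}\label{lem:K}\
\begin{enumerate}
\item For every $X\in L^2$, $P_KX$ is almost surely equal to a Borel function of $X$.
\item Let $X$ be a random vector on $(\Omega,\F_1)$, of any dimension. On any probability space, let $X'$ have the law of $X$, let $\Law(Z')\leq_c\nu$, and write $\E[Z'|X']=g(X')$. Then $g(X)\in K$. In particular, if $X\in L^2$,
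\begin{equation}\label{eq:transfer}
\|X-P_KX\|_2\leq\big\|X'-\E[Z'|X']\big\|_2 .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
The vector $\E[P_KX|X]$ lies in $K$, and its distance to $X$ is $\|\E[X-P_KX|X]\|_2\leq\|X-P_KX\|_2$. By uniqueness it equals $P_KX$, which proves (i). For (ii), Jensen's inequality gives $\Law(g(X))=\Law(g(X'))\leq_c\Law(Z')\leq_c\nu$, and the right-hand side of \eqref{eq:transfer} is $\|X-g(X)\|_2$.
\end{proof}

\subsection*{Brownian martingales.}
The following standard fact takes care of continuity.

\begin{lemma}\label{lem:cont}
If $\xi$ is an $\F_0$-measurable random vector and $g(\xi,B_1)\in L^2$, then the martingale $\E[g(\xi,B_1)|\F_t]$ has a version with almost surely continuous paths.
\end{lemma}
\begin{proof}
For bounded continuous $g$, take $\int g(\xi,B_t+\sqrt{1-t}\,w)\,\ud\gamma(w)$. Such functions are dense in $L^2(\Law(\xi)\otimes\gamma)$, and Doob's maximal inequality gives almost sure uniform convergence along a subsequence.
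\end{proof}

By Doob's inequality and dominated convergence, an almost surely continuous martingale $M$ with $M_1\in L^2$ is also continuous in $L^2$. The marginals of \eqref{eq:X} then form a $W_2$-continuous path.

\section{Benamou-Brenier formula, geodesics and Markov property}\label{sec:BB}
Call a process \emph{admissible} if it has the form
\[
X_t=X_0+\int_0^tv_r\,\ud r+M_t-M_0,\qquad t\in[0,1],
\]
where $X_0\sim\mu$ is $\F_0$-measurable, $v$ is progressively measurable, $M$ is a martingale, and $X_1\sim\nu$. The oriented length of a path in $\mathcal P_2(\R^d)$ is
\[
\ell\big((\mu_t)_{t\in[0,1]}\big):=\sup_{0=t_0<\dots<t_n=1}\ \sum_{i=0}^{n-1}\T^{1/2}(\mu_{t_{i+1}}|\mu_{t_i}).
\]

\begin{theorem}[{\cite[Theorem 9]{GLS}}]\label{thm:main}
The following holds for all $\mu,\nu\in\mathcal P_2(\R^d)$.
\begin{enumerate}
\item With the infimum taken over admissible processes,
\begin{equation}\label{eq:BB}
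\T(\nu|\mu)=\inf\E\int_0^1\|v_t\|^2\,\ud t.
\end{equation}
\item With the infimum taken over continuous paths from $\mu$ to $\nu$ (or over all paths),
\begin{equation}\label{eq:length}
\T^{1/2}(\nu|\mu)=\inf\ell\big((\mu_t)_{t\in[0,1]}\big).
\end{equation}
\item Let $\bar\mu$ minimize $W_2(\mu,\eta)$ over $\eta\leq_c\nu$, and let $\varphi$ be a $C^1$ convex function with $\nabla\varphi_\#\mu=\bar\mu$. Let $X_0\sim\mu$ be $\F_0$-measurable, and let $M$ be any almost surely continuous martingale with $M_0=\nabla\varphi(X_0)$ and $M_1\sim\nu$. Then
\[
X_t=X_0+t(\nabla\varphi(X_0)-X_0)+M_t-\nabla\varphi(X_0)
\]
attains the infimum in \eqref{eq:BB}, the path $\mu_t=\Law(X_t)$ attains the infimum in \eqref{eq:length}, and
\begin{equation}\label{eq:geod}
\T^{1/2}(\mu_t|\mu_s)=(t-s)\,\T^{1/2}(\nu|\mu),\qquad0\leq s\leq t\leq1.
\end{equation}
\item In the setting of (iii), $X$ is Markov whenever $M$ is.
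\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Items (i) and (ii).} Let $X$ be admissible with finite energy, and let $\mu_t=\Law(X_t)$. For $s\leq t$, the martingale property and Jensen's inequality give
\begin{equation}\label{eq:Jensen}
\T(\mu_t|\mu_s)\leq\big\|\E[X_t-X_s|X_s]\big\|_2^2=\Big\|\E\Big[\int_s^tv_r\,\ud r\,\Big|\,X_s\Big]\Big\|_2^2\leq(t-s)\,\E\int_s^t\|v_r\|^2\,\ud r.
\end{equation}
Taking $(s,t)=(0,1)$ gives $\leq$ in \eqref{eq:BB}. The trivial subdivision gives $\leq$ in \eqref{eq:length}.

Fix an $\F_0$-measurable $X_0\sim\mu$. For any martingale $M$ with $M_1\sim\nu$, the process \eqref{eq:X} is admissible, with drift $-U$ and energy $\|U\|_2^2$. By \eqref{eq:Jensen}, its marginals satisfy
\begin{equation}\label{eq:upper}
\T^{1/2}(\mu_t|\mu_s)\leq(t-s)\|U\|_2,\qquad\text{hence}\qquad\ell\big((\mu_t)_{t\in[0,1]}\big)\leq\|U\|_2 .
\end{equation}
Since $B_1$ is atomless and independent of $X_0$, every coupling $\pi$ of $\mu$ and $\nu$ is the law of $(X_0,g(X_0,B_1))$ for some Borel map $g$. Choose $M_t=\E[g(X_0,B_1)|\F_t]$, continuous by Lemma \ref{lem:cont}. Then $M_0=\E[M_1|X_0]$, so $\|U\|_2^2$ is the barycentric cost of $\pi$. The infimum over $\pi$ gives $\geq$ in both \eqref{eq:BB} and \eqref{eq:length}.

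\smallskip
\emph{Item (iii).} The process $X$ is again of the form \eqref{eq:X}. We claim that
\begin{equation}\label{eq:key}
M_t=P_KX_t,\qquad t\in[0,1].
\end{equation}
If $X'\sim\mu$ and $Z'\sim\bar\mu$, Fenchel's inequality gives $\E[X'\cdot Z']\leq\E\varphi(X_0)+\E\varphi^*(M_0)=\langle X_0,M_0\rangle$, so the coupling $(X_0,M_0)$ is optimal for $W_2$. Hence, for all $Z\in K$,
\[
\|X_0-M_0\|_2=W_2(\mu,\bar\mu)\leq W_2(\mu,\Law(Z))\leq\|X_0-Z\|_2,
\]
which is the case $t=0$. For general $t$, we have $M_t=\E[M_1|\F_t]\in K$, and $\langle U,M_t-M_0\rangle=0$ because $U$ is $\F_0$-measurable. So for all $Z\in K$,
\[
\langle X_t-M_t,Z-M_t\rangle=(1-t)\langle U,Z-M_0\rangle\leq0,
\]
by \eqref{eq:normal} at time $0$. Now \eqref{eq:normal} at time $t$ proves the claim. By Lemma \ref{lem:K}(i), it follows that $M_t=m_t(X_t)$ almost surely, for a Borel map $m_t$.

Let $s\leq t$ and let $(X',Y')$ be any coupling of $\mu_s$ and $\mu_t$. The vector $Z'=m_t(Y')$ has the law of $M_t$, and $\|Y'-Z'\|_2=(1-t)\|U\|_2$. By \eqref{eq:key} and \eqref{eq:transfer},
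\[
(1-s)\|U\|_2=\|X_s-P_KX_s\|_2\leq\big\|X'-\E[Z'|X']\big\|_2\leq\big\|X'-\E[Y'|X']\big\|_2+(1-t)\|U\|_2 .
\]
Taking the infimum over couplings shows that both inequalities in \eqref{eq:upper} are equalities. For $(s,t)=(0,1)$ this reads $\|U\|_2=\T^{1/2}(\nu|\mu)$, and the three assertions of (iii) follow.

\smallskip
\emph{Item (iv).} Let $t<u\leq1$. Both $M_t=m_t(X_t)$ and $U=(X_t-M_t)/(1-t)$ are functions of $X_t$. If $M$ is Markov, the conditional law of $M_u$ given $\F_t$ is $\kappa_{M_t}$ for some probability kernel $\kappa$. Therefore, for bounded Borel $h$,
\[
\E[h(X_u)|\F_t]=\int h\big(y+(1-u)U\big)\,\ud\kappa_{M_t}(y)
\]
is a function of $X_t$, and so it equals $\E[h(X_u)|X_t]$.
\end{proof}

\begin{remark}
The continuity of $M$ serves only to make $t\mapsto\mu_t$ continuous. Optimality in \eqref{eq:BB}, the identity \eqref{eq:geod} and Item (iv) need no regularity of the paths.
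\end{remark}

\section{Backward projection and Markov martingale transport}\label{sec:existence}
The proof in \cite{GLS} also shows, by appeal to \cite{GJ} and \cite{BBHK}, that the objects in Item (iii) exist and that $M$ can be chosen Markov. We now derive these known facts from Lemmas \ref{lem:K} and \ref{lem:cont} and two classical results.
\begin{itemize}
\item \emph{Knott-Smith criterion} \cite[Theorem 2.12(i)]{Villani}. If a pair $(\xi,U)$ of square integrable random vectors maximizes $\E[\xi\cdot U]$ among all couplings of its marginals, then $U\in\partial f(\xi)$ almost surely, for some proper lower semicontinuous convex $f:\R^d\to\R\cup\{+\infty\}$.
\item \emph{Strassen's theorem} \cite{Strassen}. If $\eta\leq_c\nu$, there is a probability kernel $q$ such that $\int q_y\,\ud\eta(y)=\nu$ and $q_y$ has mean $y$ for $\eta$-almost every $y$.
\end{itemize}

\begin{proposition}\label{prop:phi}
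The function $W_2(\mu,\cdot)$ has a unique minimizer $\bar\mu$ on $\{\eta:\eta\leq_c\nu\}$, and $\bar\mu=\nabla\varphi_\#\mu$ for some $C^1$ convex function $\varphi$.
\end{proposition}
\begin{proof}
Let $X_0\sim\mu$, $\xi=P_KX_0$, $U=X_0-\xi$ and $\bar\mu=\Law(\xi)$. Let $\eta\leq_c\nu$, let $(X',Z')$ be a $W_2$-optimal coupling of $\mu$ and $\eta$, and write $\E[Z'|X']=g(X')$. By Lemma \ref{lem:K}(ii), $g(X_0)\in K$, so
\[
W_2^2(\mu,\eta)=\|X_0-g(X_0)\|_2^2+\|Z'-g(X')\|_2^2\geq\|X_0-\xi\|_2^2\geq W_2^2(\mu,\bar\mu).
\]
Equality forces $g(X_0)=\xi$ and $Z'=g(X')$, hence $\eta=\bar\mu$.

Next, let $(U',Z')$ be any coupling of the laws of $U$ and $\xi$, and write $\E[Z'|U']=k(U')$. Then $k(U)\in K$, and \eqref{eq:normal} gives $\E[U'\cdot Z']=\langle U,k(U)\rangle\leq\langle U,\xi\rangle$. By the Knott-Smith criterion, $U\in\partial f(\xi)$, so $X_0\in\partial\psi(\xi)$ with $\psi=f+\frac12\|\cdot\|^2$. Since $\psi$ is strongly convex, its conjugate $\varphi=\psi^*$ is finite and $C^1$, and $\xi=\nabla\varphi(X_0)$.
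\end{proof}

For the martingale we maximize the covariance with $B_1$, as in \cite{BBHK}, but we relax the constraint $M_1\sim\nu$ to $M_1\in K$. A maximizer then exists by weak compactness, and the rotation invariance of the Gaussian measure shows that its law is $\nu$. The second step below is an $L^2$ version of the concatenation argument in \cite[Section 2]{BBHK}.

\begin{proposition}\label{prop:Markov}
For every $\F_0$-measurable $\xi\in K$, there is an almost surely continuous Markov martingale $M$ with $M_0=\xi$ and $M_1\sim\nu$.
\end{proposition}
\begin{proof}
The set $A=\{Z\in K:\E[Z|\F_0]=\xi\}$ contains $\xi$ and is bounded, closed and convex. Hence $Z\mapsto\langle Z,B_1\rangle$ attains its maximum $c$ on $A$.

\smallskip
\emph{Every maximizer $Y$ has law $\nu$.} Let $q$ be a Strassen kernel from $\Law(Y)$ to $\nu$. On $\Omega\times(\R^d)^3$, with $\operatorname{sgn}0=0$, define
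\[
\ud\mathbb Q(\omega,z,z',w)=\big(1+\operatorname{sgn}((z-z')\cdot w)\big)\,\ud\mathbb P(\omega)\,\ud q_{Y(\omega)}(z)\,\ud q_{Y(\omega)}(z')\,\ud\gamma(w).
\]
The sign term is odd in $w$, so $\mathbb Q$ is a probability under which $z\sim\nu$ and $\E_{\mathbb Q}[z|\F_1]=Y$. The sign term is also antisymmetric in $(z,z')$, so under $\mathbb Q$ the vector $w$ has law $\gamma$ and is independent of $\F_1$. Symmetrizing in $(z,z')$ gives
\[
\delta:=\E_{\mathbb Q}[z\cdot w]=\frac12\,\E\iiint|(z-z')\cdot w|\,\ud q_Y(z)\,\ud q_Y(z')\,\ud\gamma(w)=\frac1{\sqrt{2\pi}}\,\E\iint\|z-z'\|\,\ud q_Y(z)\,\ud q_Y(z').
\]
For $\theta\in\R$, put $G=B_1\cos\theta+w\sin\theta$. Under $\mathbb Q$, the pair $(\xi,G)$ has the law of $(\xi,B_1)$. Write $\E_{\mathbb Q}[z|\xi,G]=g(\xi,G)$ and set $Z=g(\xi,B_1)$. Then $Z\in K$ by Lemma \ref{lem:K}(ii), and $\E[Z|\F_0]=\int g(\xi,\cdot)\,\ud\gamma=\E_{\mathbb Q}[z|\xi]=\xi$. Thus $Z\in A$, and
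\[
c\geq\langle Z,B_1\rangle=\E_{\mathbb Q}[z\cdot G]=c\cos\theta+\delta\sin\theta .
\]
The right-hand side is therefore maximal at $\theta=0$, which forces $\delta=0$. So $q_Y$ is almost surely the Dirac mass at its mean $Y$, and $Y\sim\nu$.

\smallskip
\emph{For a maximizer $Y$, the martingale $M_t=\E[Y|\F_t]$ is Markov.} Fix $t<1$ and put
\[
Z=\E[Y|M_t,B_1-B_t]=:g_t(M_t,B_1-B_t)\in K.
\]
Since $B_1-B_t$ is independent of $\F_t$, we have $\E[Z|\F_t]=\E[Z|M_t]=\E[Y|M_t]=M_t$. Hence $Z\in A$, and $Y-Z$ is orthogonal to $B_t$. It is also orthogonal to $B_1-B_t$, by the definition of $Z$, so $Z$ is another maximizer. By the first step, $Y$ and $Z$ both have law $\nu$. Thus $\|Y-Z\|_2^2=\|Y\|_2^2-\|Z\|_2^2=0$, that is, $Y=g_t(M_t,B_1-B_t)$. For $u>t$, it follows that
\[
M_u=\int g_t\big(M_t,B_u-B_t+\sqrt{1-u}\,w\big)\,\ud\gamma(w)
\]
is a function of $M_t$ and of an increment independent of $\F_t$. This proves the Markov property. The case $t=0$ gives $Y=g_0(\xi,B_1)$, so $M$ has a continuous version by Lemma \ref{lem:cont}.
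\end{proof}

\begin{corollary}
For all $\mu,\nu\in\mathcal P_2(\R^d)$, the infimum in \eqref{eq:BB} is attained by an almost surely continuous Markov process, whose marginals attain the infimum in \eqref{eq:length} and satisfy \eqref{eq:geod}.
\end{corollary}
\begin{proof}
Take $\varphi$ from Proposition \ref{prop:phi} and an $\F_0$-measurable $X_0\sim\mu$. Apply Proposition \ref{prop:Markov} to $\xi=\nabla\varphi(X_0)$, and then Items (iii) and (iv) of Theorem \ref{thm:main}.
\end{proof}

\end{document}
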